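# Short Proofs of Optimality and Duality for Generalized Hierarchical Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs of the two main theorems on generalized Hierarchical Kernel Learning (HKL), due to Jawanpuria, Nath and Ramakrishnan. The first certifies that a solution computed on a small active set is nearly optimal for the exponentially large problem. The second rewrites that problem as a minimization over one simplex. The original development passes through a quadratic representation of the regularizer, which carries a variable for every ancestor–descendant pair. We show that neither the certificate nor the simplex formulation needs it. The certificate follows from one application of Hölder's inequality. The simplex formulation follows by applying Jensen's inequality to the $\rho$-th power of the regularizer, in place of its square. The only duality used is that of the support vector machine (SVM), and the kernel matrices may be singular.

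## 1. Introduction

A rule ensemble predicts with a weighted sum of conjunctions of simple propositions (Cohen & Singer, 1999; Friedman & Popescu, 2008). It is easy to read when the conjunctions are few and short, but these must be chosen from exponentially many candidates. HKL (Bach, 2008; 2009) makes such a search feasible by arranging the candidates in a directed acyclic graph and penalizing the 2-norm of the weights below each node.

Jawanpuria et al. (2011a) replaced this 2-norm by a $\rho$-norm, $\rho\in(1,2]$, in order to obtain smaller rule sets. Their algorithm rests on two results: a stopping criterion for the active set (their Theorem 1), and a dual suited to mirror descent (their Theorem 2). The proofs were deferred to a technical report (Jawanpuria et al., 2011b). The journal version (Jawanpuria et al., 2015) names the derivation of the dual, together with the algorithm, as its main technical contribution.

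We prove both theorems in full. The main observation is that the regularizer is a minimum of weighted $\rho$-norms, whose weights are exactly the coefficients $\zeta_w(\eta)$ of the dual. The simplex variable $\eta$ can therefore be introduced in the primal problem, in one line.

Section 2 fixes the problem and the notation. Section 3 proves two classical facts that we need. Section 4 states and proves the two theorems. Section 5 compares the proofs with earlier ones, and Section 6 concludes.

## 2. The Generalized HKL Problem

Let $(\mathbf x_i,y_i)$, $i=1,\dots,m$, be training examples with $y_i\in\{-1,1\}$, and let $C>0$. Let $\mathcal V$ be a finite directed acyclic graph; for rule ensembles it is the lattice of conjunctions. The sets $A(v)$ and $D(v)$ of ancestors and descendants of $v$ both contain $v$. We write $hull(\mathcal U)=\bigcup_{w\in\mathcal U}A(w)$, and $sources(\mathcal U)$ for the nodes of $\mathcal U$ with no other ancestor in $\mathcal U$.

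Each node $w$ has a feature map $\phi_w$ into a real Hilbert space, and a weight vector $f_w$ in that space.[^1] Let $\mathcal H_{\mathcal U}$ be the space of vectors $\mathbf f=(f_w)_{w\in\mathcal V}$ that vanish outside $\mathcal U$. Fix $\rho\in(1,2]$ and numbers $d_v\ge0$ such that every node has an ancestor $v$ with $d_v>0$.[^2] Then

$$\Omega(\mathbf f)=\sum_{v\in\mathcal V}d_v\|\mathbf f_{D(v)}\|_\rho,\qquad \|\mathbf f_{D(v)}\|_\rho=\Big(\sum_{w\in D(v)}\|f_w\|^\rho\Big)^{1/\rho},$$

is a norm, and the generalized HKL problem is

$$\min_{\mathbf f,b,\xi}\ \tfrac12\Omega(\mathbf f)^2+C\sum_i\xi_i\quad\text{s.t.}\quad y_i\big(\langle\mathbf f,\phi(\mathbf x_i)\rangle-b\big)\ge1-\xi_i,\quad \xi_i\ge0. \tag{1}$$

Some further notation is needed for the duals. Put

$$q=\frac{\rho}{\rho-1},\qquad\bar\rho=\frac q2,\qquad\hat\rho=\frac{\rho}{2-\rho},$$

$$\Delta_{n,r}=\{\eta\in\mathbb R^n:\eta\ge0,\ \|\eta\|_r=1\},\qquad S=\Big\{\alpha\in[0,C]^m:\sum_iy_i\alpha_i=0\Big\}.$$

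Let $\mathbf K_w$ be the matrix with entries $y_iy_j\langle\phi_w(\mathbf x_i),\phi_w(\mathbf x_j)\rangle$. To each $\alpha$ we attach the vector $\mathbf u=\mathbf u(\alpha)$ given by

$$u_w=\sum_i\alpha_iy_i\phi_w(\mathbf x_i),\qquad\text{so that}\qquad\|u_w\|^2=\alpha^\top\mathbf K_w\alpha .$$

We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. In particular, $0/0=0$.

## 3. SVM Duality for a Fixed Norm

We first record the usual derivation of the SVM dual, which works for any norm. It uses one textbook result (Bertsekas, 1999, Section 5.2): if a real-valued convex function on $\mathbb R^n$ is minimized over a polyhedron subject to finitely many affine inequalities, and the optimal value is finite, then the Lagrange dual attains that same value.

**Lemma 1.** *Let $N$ be a norm on $\mathcal H_{\mathcal U}$, and put $N^*(\mathbf u)=\max\{\langle\mathbf u,\mathbf h\rangle:\mathbf h\in\mathcal H_{\mathcal U},\ N(\mathbf h)\le1\}$. Consider (1) with $N$ in place of $\Omega$ and with $\mathbf f\in\mathcal H_{\mathcal U}$. Its Lagrange dual is*

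$$\max_{\alpha\in S}\ \sum_i\alpha_i-\tfrac12N^*(\mathbf u(\alpha))^2. \tag{2}$$

*Both optima are attained, and they are equal.*

*Proof.* If both labels occur, the primal has compact sublevel sets. Otherwise $(\mathbf f,b,\xi)=(0,-y_1,0)$ is optimal. So the primal optimum is attained. For $\alpha\ge0$ the Lagrangian is

$$\tfrac12N(\mathbf f)^2-\langle\mathbf u,\mathbf f\rangle+\sum_i\alpha_i+b\sum_iy_i\alpha_i+\sum_i(C-\alpha_i)\xi_i .$$

The infimum of the last two terms over $b\in\mathbb R$ and $\xi\ge0$ is $0$ if $\alpha\in S$, and $-\infty$ otherwise. The infimum of the first two terms is $\min_{z\ge0}\big(\tfrac12z^2-zN^*(\mathbf u)\big)=-\tfrac12N^*(\mathbf u)^2$. Now apply the quoted result. □

Weighted norms have explicit duals. For $c\in[0,\infty)^{\mathcal V}$, $r>1$ and $r'=r/(r-1)$,

$$N_{c,r}(\mathbf f)=\Big(\sum_w\frac{\|f_w\|^r}{c_w^{\,r-1}}\Big)^{1/r}\qquad\text{has}\qquad N_{c,r}^*(\mathbf u)=\Big(\sum_wc_w\|u_w\|^{r'}\Big)^{1/r'}. \tag{3}$$

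Here $N_{c,r}$ is a norm on $\mathcal H_{\mathcal U}$ for $\mathcal U=\{w:c_w>0\}$, and is infinite elsewhere. The substitution $f_w=c_w^{1/r'}h_w$ reduces (3) to Hölder's duality between the $r$-norm and the $r'$-norm.

The second fact is known as Radon's inequality.

**Lemma 2.** *For $a_1,\dots,a_n\ge0$ and $r>1$,*

$$\Big(\sum_ja_j\Big)^r=\min_{\eta\in\Delta_{n,1}}\sum_j\frac{a_j^r}{\eta_j^{\,r-1}} .$$

*Proof.* If the sum on the right is finite, then $a_j=0$ whenever $\eta_j=0$, and we drop these indices. Jensen's inequality gives $\big(\sum_j\eta_j(a_j/\eta_j)\big)^r\le\sum_j\eta_j(a_j/\eta_j)^r$. Equality holds at $\eta=a/\sum_ja_j$, or at any $\eta$ if $a=0$. □

## 4. Optimality and Duality for Generalized HKL

We begin with the stopping criterion. Let the active set satisfy $\mathcal W=hull(\mathcal W)$, so that $D(v)\subseteq\mathcal W^c$ for every $v\notin\mathcal W$. The *reduced problem* is (1) restricted to $\mathbf f\in\mathcal H_{\mathcal W}$. On this space $\Omega(\mathbf f)=\sum_{v\in\mathcal W}d_v\|\mathbf f_{D(v)\cap\mathcal W}\|_\rho$.

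Take $(\mathbf f,b,\xi)$ feasible for the reduced problem, and $\alpha\in S$. Define

$$R_{\mathcal U}=\max\{\langle\mathbf u,\mathbf h\rangle:\mathbf h\in\mathcal H_{\mathcal U},\ \Omega(\mathbf h)\le1\},\qquad e=\Omega(\mathbf f)^2+C\sum_i\xi_i-\sum_i\alpha_i .$$

By Lemma 1, the duality gaps in the reduced problem ($\mathcal U=\mathcal W$) and in the full problem ($\mathcal U=\mathcal V$) are

$$\mathrm{gap}_{\mathcal U}=e+\tfrac12\big(R_{\mathcal U}^2-\Omega(\mathbf f)^2\big). \tag{4}$$

For $t\in sources(\mathcal W^c)$, let $\beta_t$ be the vector with entries

$$\beta_{tw}=\frac{\alpha^\top\mathbf K_w\alpha}{\big(\sum_{v\in A(w)\cap D(t)}d_v\big)^2},\qquad w\in D(t).$$

Put $B=\max_{t\in sources(\mathcal W^c)}\|\beta_t\|_{\bar\rho}$, with $B=0$ if $\mathcal W=\mathcal V$.

**Theorem 1.** *Let $\mathcal W=hull(\mathcal W)$, $\epsilon\ge\mathrm{gap}_{\mathcal W}$ and $\epsilon_{\mathcal W}\ge e$. If*

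$$B\le\Omega(\mathbf f)^2+2(\epsilon-\epsilon_{\mathcal W}), \tag{5}$$

*then $\mathrm{gap}_{\mathcal V}\le\epsilon$. If $(\mathbf f,b,\xi)$ and $\alpha$ are optimal for the reduced problem and its dual, then $\mathrm{gap}_{\mathcal W}=e=0$, so this holds for all $\epsilon,\epsilon_{\mathcal W}\ge0$.*

*Proof.* For $w\notin\mathcal W$ put $s_w=\sum_{v\in A(w)\setminus\mathcal W}d_v$. Every $v\notin\mathcal W$ descends from some $t\in sources(\mathcal W^c)$. Since $D(v)\subseteq D(t)\subseteq\mathcal W^c$, we have $\|u_w\|^2/s_w^2\le\beta_{tw}$ for $w\in D(v)$. As $q=2\bar\rho$, the vector $(\|u_w\|/s_w)_{w\in D(v)}$ has $q$-norm at most $\sqrt B$. In particular, $u_w=0$ if $s_w=0$.

Let $\mathbf h\in\mathcal H_{\mathcal V}$, and obtain $\mathbf h'$ from it by zeroing the entries outside $\mathcal W$. The definition of $s_w$ and Hölder's inequality give

$$\begin{aligned}\langle\mathbf u,\mathbf h\rangle&=\langle\mathbf u,\mathbf h'\rangle+\sum_{v\notin\mathcal W}d_v\sum_{w\in D(v)}\frac{\langle u_w,h_w\rangle}{s_w}\\
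&\le R_{\mathcal W}\sum_{v\in\mathcal W}d_v\|\mathbf h'_{D(v)}\|_\rho+\sqrt B\sum_{v\notin\mathcal W}d_v\|\mathbf h_{D(v)}\|_\rho\\
&\le\max\{R_{\mathcal W},\sqrt B\}\;\Omega(\mathbf h).\end{aligned} \tag{6}$$

Thus $R_{\mathcal V}^2\le\max\{R_{\mathcal W}^2,B\}$. By (4) and (5),

$$\mathrm{gap}_{\mathcal V}\le\max\{\mathrm{gap}_{\mathcal W},\ e+\epsilon-\epsilon_{\mathcal W}\}\le\epsilon .$$

For the last claim, multiply the margin constraints by $\alpha_i$ and add them. This gives $\sum_i\alpha_i-C\sum_i\xi_i\le\langle\mathbf u,\mathbf f\rangle\le R_{\mathcal W}\Omega(\mathbf f)$, so $\mathrm{gap}_{\mathcal W}\ge\frac12(R_{\mathcal W}-\Omega(\mathbf f))^2$. At an optimal pair $\mathrm{gap}_{\mathcal W}=0$ by Lemma 1. Hence $R_{\mathcal W}=\Omega(\mathbf f)$, and $e=0$ by (4). □

Jawanpuria et al. (2011a) state the theorem for an optimal reduced solution, and describe $\epsilon_{\mathcal W}$ only as a gap term arising from its computation. Theorem 1 covers every nonnegative value of that term. For inexact solutions, the hypothesis $\epsilon\ge\mathrm{gap}_{\mathcal W}$ is necessary, because $\mathrm{gap}_{\mathcal V}\ge\mathrm{gap}_{\mathcal W}$. The test used in their algorithm, with $\|\beta_t\|_1$ in place of $\|\beta_t\|_{\bar\rho}$, implies (5) because $\bar\rho\ge1$.

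Their conclusion is worded as a gap "less than" $\epsilon$. This holds strictly when $\mathrm{gap}_{\mathcal W}<\epsilon$ and $\mathcal W\supseteq sources(\mathcal V)$, an inclusion that their algorithm always maintains. The case $R_{\mathcal V}=R_{\mathcal W}$ is immediate. Otherwise $\sqrt B>R_{\mathcal W}$, and a vector $\mathbf h$ attaining $R_{\mathcal V}$ has $h_w\ne0$ for some $w\notin\mathcal W$. A source $v$ of $\mathcal V$ above $w$ then has $d_v>0$ and $\|\mathbf h'_{D(v)}\|_\rho<\|\mathbf h_{D(v)}\|_\rho$. So the last step of (6) is strict, $R_{\mathcal V}^2<B$, and $\mathrm{gap}_{\mathcal V}<\epsilon$.[^3]

We now turn to the dual formulations. Define

$$\zeta_w(\eta)=\Big(\sum_{v\in A(w)}d_v^\rho\,\eta_v^{1-\rho}\Big)^{\frac1{1-\rho}},\qquad\delta_w(\gamma,\lambda)=\Big(\sum_{v\in A(w)}\frac{d_v^2}{\gamma_v\lambda_{vw}}\Big)^{-1}.$$

Both lie in $[0,\infty)$. The simplex formulation is

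$$\min_{\eta\in\Delta_{|\mathcal V|,1}}g(\eta),\qquad g(\eta)=\max_{\alpha\in S}\ \sum_i\alpha_i-\frac12\Big(\sum_w\zeta_w(\eta)\,(\alpha^\top\mathbf K_w\alpha)^{\bar\rho}\Big)^{1/\bar\rho}, \tag{7}$$

and the quadratic formulation is

$$\min_{\gamma\in\Delta_{|\mathcal V|,1}}\ \min_{\lambda_v\in\Delta_{|D(v)|,\hat\rho}\ \forall v}\ \max_{\alpha\in S}\ \sum_i\alpha_i-\frac12\sum_w\delta_w(\gamma,\lambda)\,\alpha^\top\mathbf K_w\alpha . \tag{8}$$

Our problems (1), (7) and (8) are numbered (2), (7) and (4) in Jawanpuria et al. (2011a).

**Theorem 2.** *Problems (7) and (8) are partial duals of (1), taken with respect to $(\mathbf f,b,\xi)$. The three problems attain the same optimal value.*

*Proof.* Apply Lemma 2 with $r=\rho$ and $a_v=d_v\|\mathbf f_{D(v)}\|_\rho$, and collect the coefficient of each $\|f_w\|^\rho$:

$$\Omega(\mathbf f)^\rho=\min_\eta\sum_vd_v^\rho\,\eta_v^{1-\rho}\sum_{w\in D(v)}\|f_w\|^\rho=\min_\eta\sum_w\frac{\|f_w\|^\rho}{\zeta_w(\eta)^{\rho-1}}=\min_\eta N_{\zeta(\eta),\rho}(\mathbf f)^\rho . \tag{9}$$

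So (1) is the minimization of $\frac12N_{\zeta(\eta),\rho}(\mathbf f)^2+C\sum_i\xi_i$ jointly over $\eta$ and the feasible $(\mathbf f,b,\xi)$. The joint minimum is attained, since the minima in (1) and (9) are. By (3) and $q=2\bar\rho$,

$$N^*_{\zeta(\eta),\rho}(\mathbf u)^2=\Big(\sum_w\zeta_w(\eta)\,(\alpha^\top\mathbf K_w\alpha)^{\bar\rho}\Big)^{1/\bar\rho}.$$

For fixed $\eta$, Lemma 1 now says that the maximization defining $g(\eta)$ is the dual of the minimization over $(\mathbf f,b,\xi)$, and has the same value. This proves the claim for (7).

For (8), note that

$$\|\mathbf f_{D(v)}\|_\rho^2=\min_{\lambda_v\in\Delta_{|D(v)|,\hat\rho}}\ \sum_{w\in D(v)}\frac{\|f_w\|^2}{\lambda_{vw}} .$$

For $\rho<2$ this is Lemma 2 with $r=2/\rho$, $a_w=\|f_w\|^\rho$ and $\lambda_{vw}=\eta_w^{1/\hat\rho}$. For $\rho=2$ we have $\hat\rho=\infty$, and the minimum is at $\lambda_{vw}\equiv1$. Lemma 2 with $r=2$ then gives

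$$\Omega(\mathbf f)^2=\min_\gamma\sum_v\frac{d_v^2}{\gamma_v}\|\mathbf f_{D(v)}\|_\rho^2=\min_{\gamma,\lambda}N_{\delta(\gamma,\lambda),2}(\mathbf f)^2 . \tag{10}$$

Apply (3) and Lemma 1 for fixed $(\gamma,\lambda)$, exactly as before. □

Two observations connect these formulations with Theorem 1. First, (9) and (10) express the unit ball of $\Omega$ as a union of unit balls of weighted norms. Hence

$$R_{\mathcal V}=\max_\eta N^*_{\zeta(\eta),\rho}(\mathbf u)=\max_{\gamma,\lambda}N^*_{\delta(\gamma,\lambda),2}(\mathbf u).$$

Fixing $\alpha$ in (7) or (8) and minimizing over the other variables therefore yields the lower bound $\sum_i\alpha_i-\frac12R_{\mathcal V}^2$. So the gap (4) is the same whichever formulation supplies the lower bound. The same holds on the graph $\mathcal W$.

Second, suppose an inexact solver for (8) on $\mathcal W$ returns $(\gamma,\lambda,\alpha)$ and sets $f_w=\delta_w(\gamma,\lambda)u_w$ for $w\in\mathcal W$. Then (10) gives

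$$\Omega(\mathbf f)^2\le\sum_{w\in\mathcal W}\delta_w\|u_w\|^2=\langle\mathbf u,\mathbf f\rangle\le R_{\mathcal W}\,\Omega(\mathbf f).$$

By (4), $e\le\mathrm{gap}_{\mathcal W}$. Theorem 1 thus applies with $\epsilon_{\mathcal W}$ equal to the actual duality gap of the reduced problem.

## 5. Comparison with Earlier Proofs

Jawanpuria et al. (2011a) start from (10), which they obtain from Lemma 26 of Micchelli & Pontil (2005), and reach (8) through a representer theorem. Nested quadratic representations of this kind remain in use for related regularizers (Song et al., 2026, Lemma 3.1).

As we recall the detailed proofs (Jawanpuria et al., 2011b; 2015), they continue as follows.[^4] A minimax theorem exchanges the optimizations in (8). The problem in $\gamma$ is dualized, which introduces a second family of variables indexed by ancestor–descendant pairs. The variables $\lambda$ are eliminated, a further dualization produces $\eta$, the second family is eliminated, and the optimizations are exchanged back. Theorem 1 comes from a feasible point of an intermediate problem in this chain.

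In Section 4, identity (9) replaces that chain, and (7) is obtained independently of (8). Formulation (8) is treated only because the original theorem mentions it, and our argument for it is essentially the original one. At $\rho=2$, identity (9) is the Cauchy–Schwarz reformulation of Bach (2008, Section 3.1). Its two ingredients for general $\rho$ also have precedents. Obozinski & Bach (2012, Lemma 8) use variational forms with terms $|w|^p/\eta^{p-1}$ for another family of norms, and block-norm duality is standard in multiple kernel learning (Kloft et al., 2011). We know of no earlier derivation of (7) by this route for $\rho<2$.

For Theorem 1, the case $\rho=2$ is due to Bach (2008; 2009). To our recollection, so is the idea of sharing $u_w$ among the inactive ancestors of $w$ in proportion to $d_v$. Jenatton et al. (2011) study active sets for overlapping 2-norms, and bound the dual norm by conic duality. Qi & Li (2022, Proposition 1) bound such a dual norm directly, by splitting coordinates among groups and applying Cauchy–Schwarz. Inequality (6) combines Bach's sharing with a direct estimate of this kind, and treats the whole active set through the single number $R_{\mathcal W}$. The saving is that it needs no variational representation of $\Omega$ and no exact formula for its dual norm.

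## 6. Conclusions

We proved the stopping criterion and the simplex dual of generalized HKL from SVM duality and two classical inequalities. The criterion reduces to the estimate (6), and the dual to the identity (9). The arguments hold on any finite directed acyclic graph and for every $\rho\in(1,2]$. They also cover singular kernel matrices and boundary points of the simplex, both of which occur in rule learning.

[^1]: We may take these spaces to be finite-dimensional. Projecting $f_w$ onto a finite-dimensional subspace that contains all the $\phi_w(\mathbf x_i)$ preserves the constraints and increases none of the regularizers used here.

[^2]: Without this condition, $\Omega$ need not be a norm, and the coefficients $\zeta_w$ and $\delta_w$ of the original statements are not all finite.

[^3]: Without the inclusion, only the non-strict conclusion is valid. If $\mathcal V$ consists of two unconnected nodes, one of them active, then $R_{\mathcal V}^2=\max\{R_{\mathcal W}^2,B\}$ exactly.

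[^4]: This outline is from memory and has not been rechecked against the report or the journal appendix. None of our proofs depends on it.
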